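# SOLVING CONSTRAINED LIPSCHITZ EQUATIONS WHEN THE MINTY INEQUALITY PARTLY FAILS: THE CRITICAL FAILURE FRACTION HAS ORDER 1/n²

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study convex constrained equations in $\mathbb R^n$ for which the Minty inequality may fail arbitrarily on a fraction $\eta$ of every segment issuing from one solution. For $\eta\le c/(n^2\sqrt{\ln 2n})$, with $c>0$ an absolute constant, we give a randomized derivative-free method whose best residual tends to zero almost surely for continuous mappings. For Lipschitz mappings, given bounds on the Lipschitz constant and the initial distance, it reaches residual $\varepsilon$ with high probability in a number of evaluations polynomial in $n$ and $\ln(1/\varepsilon)$. In fixed dimension, polylogarithmically many evaluations suffice for $\eta\le 1/(8n(n+1))$. For $n\ge8$ and $\eta\ge 9/\lfloor n/2\rfloor^2$, every randomized method needs a power of $1/\varepsilon$ in the worst case. Deterministic methods need a power of $1/\varepsilon$ for every $\eta>0$.

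**Keywords:** nonlinear equations, derivative-free method, Minty condition, global convergence, evaluation complexity

## 1. INTRODUCTION

Many equilibrium and signal recovery models lead to the problem

$$T(k)=0,\quad k\in\Lambda, \tag{1}$$

with a continuous mapping $T:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $\Lambda$. We consider methods that use only values of $T$ and projections onto $\Lambda$.

Many such methods descend from the hyperplane projection technique of Solodov and Svaiter (1999). Muangchoo (2021, Theorem 1) proved $\liminf_t\|T(k_t)\|=0$ for a conjugate gradient version. That theorem assumes that $T$ is Lipschitz, that (1) is solvable, and that each solution $k^*$ satisfies the Minty inequality

$$T(y)^T(y-k^*)\ge0\quad\text{for all }y\in\mathbb R^n. \tag{2}$$

Lipschitz continuity can be dropped for related methods; see Hamiss et al. (2026) for the monotone case. Diakonikolas et al. (2021) relaxed the right side of (2) to $-\rho\|T(y)\|^2$, and Alacaoglu et al. (2024) treated this weak Minty condition for $\rho L<1$, where $L$ is the Lipschitz constant.

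The work closest to ours is that of Anagnostides et al. (2025). Their ellipsoid method solves Lipschitz variational inequalities with a Minty solution in time polynomial in $n$ and $\ln(1/\varepsilon)$. Soleymani et al. (2026) gave a resolvent version, and both papers cover a range of weak Minty problems. The hypotheses in all these results are inequalities imposed at every point.

In this paper, we allow a set on which $T$ is only required to be continuous. We ask that, for one solution $k^*$, inequality (2) fail on at most a fraction $\eta$ of each segment starting at $k^*$. The case $\eta=0$ is (2). For $\eta>0$, the mapping may point in exactly the wrong direction on whole shells surrounding $k^*$. We prove the following.

1. If $\eta\le c/(n^2\sqrt{\ln 2n})$, a randomized method drives the best residual to zero almost surely for continuous $T$. For Lipschitz $T$, given $L$ and $R\ge\|k_0-k^*\|$, it reaches residual $\varepsilon$ with probability at least $1-\beta$ in $O(n^2\ell+n^{3/2}\ell\ln(\ell/\beta))$ evaluations, where $\ell=O(\ln(2nLR/\varepsilon))$ (Theorem 1 and Corollary 1).
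2. For the same data, $O_n(\ell\ln(\ell/\beta))$ evaluations suffice whenever $\eta\le1/(8n(n+1))$ (Theorem 2).
3. For every $\eta>0$, deterministic methods need $\Omega(\eta LR/\varepsilon)$ evaluations as $\varepsilon\to0$ (Theorem 3). Muangchoo's algorithm can fail to converge (Problem 1).
4. For $n\ge8$ and $\eta\ge9/\lfloor n/2\rfloor^2$, randomized methods need $\Omega_n((LR/\varepsilon)^{1/(3n)})$ evaluations as $\varepsilon\to0$ (Theorem 4).

Thus polylogarithmic dependence on the accuracy survives up to a failure fraction of order $n^{-2}$, and no further. The gain over the known ellipsoid methods lies in the hypothesis; we do not lower their evaluation counts at $\eta=0$. Our method stores an $n\times n$ matrix, and we work in exact real arithmetic.

Several ingredients have precedents. Shallow ellipsoid cuts are classical (Grötschel et al., 1993). Gaussian sampling in an ellipsoid method, including sampling outside its thin directions, is used by Lee and Valiant (2016) for star-convex functions. Search with a budget of corrupted answers is studied by Krishnamurthy et al. (2020) and Paes Leme et al. (2022). The dilation argument in Lemma 1(b) comes from generalized unimodality (Olshen & Savage, 1970).

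Section 2 describes the method and Section 3 analyses it. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. ALGORITHM

We write $B(k,s)$ for a closed Euclidean ball and $e_1,\dots,e_n$ for the standard basis.

**Definition 1**

For $y\in\mathbb R^n$, let $P_\Lambda[y]$ be the point of $\Lambda$ nearest to $y$. This map is nonexpansive, and

$$(y-P_\Lambda[y])^T(P_\Lambda[y]-z)\ge0\quad\text{for all }z\in\Lambda. \tag{3}$$

Fix $k_0\in\Lambda$, $R>0$ and $0<\delta\le R/(33n)$. The following procedure returns the nonzero normal of a cut through $y$. Its trial point $v$ is one of two random points chosen independently of $T(k)$, so it is unlikely to fall where (2) fails.

**Procedure Cut($y$)**

Draw a fresh $g\sim N(0,I)$ and put $k=P_\Lambda[y]$.

(a) If $\|y-k_0\|>R+\delta$, return $y-k_0$.

(b) Otherwise, if $\|y-k\|>\delta$, return $y-k$.

(c) Otherwise, evaluate $T(k)$ and *record* $k$. Put $v=y-\delta g$ if $T(k)^Tg\ge0$, and $v=y+\delta g$ if not. Return $T(v)$, or $e_1$ if $T(v)=0$.

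For a failure probability $\beta\in(0,1)$, define

$$\lambda=\sqrt{40\ln(1300n)},\quad \ell=\ln\frac{10^4nR}{\delta},\quad \frac1\kappa=40n+200\sqrt n\,\ln\frac{n\ell}{\beta},\quad N=\Big\lceil\frac{8n\ell}{\kappa}\Big\rceil. \tag{4}$$

Then $\lambda>16$, $\ell>12$ and $\kappa\le1/(40n)$. We have not optimized the constants.

**Algorithm 1**

**Input.** $k_0,R,\delta,\beta$. Evaluate $T(k_0)$ and record $k_0$. Put $c_0=k_0$, $A_0=2RI$ and $t=0$.

**Step 1.** Draw $\xi_t\sim N(0,I)$ conditioned on $\|\xi_t\|^2\le2n$. Put $x_t=\xi_t/(n\lambda)$ and $y_t=c_t+A_tx_t$.

**Step 2.** Compute $u_t=\mathrm{Cut}(y_t)$ and

$$a_t=\frac{A_t^Tu_t}{\|A_t^Tu_t\|},\quad b_t=a_t^Tx_t,\quad \theta_t=b_t+\frac1{4n},\quad w_t=nx_t+\frac{a_t}2 .$$

**Step 3.** With $M_t=(1-\kappa\theta_t)I+\kappa w_ta_t^T$, put

$$A_{t+1}=A_tM_t^{-1},\qquad c_{t+1}=c_t-\kappa A_{t+1}(a_t-b_tw_t). \tag{5}$$

**Step 4.** Increase $t$ by one. If $t<N$, go to Step 1. Otherwise output the recorded point with the smallest residual.

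An iteration uses one projection and at most two evaluations. By the Sherman–Morrison formula, the update takes $O(n^2)$ operations.

In the coordinates of the ellipsoid $c_t+A_tB(0,1)$, the cut can be as shallow as about $1/\sqrt{n\ln n}$. For large $n$, this exceeds the classical limit $1/n$. The term $nx_t$ in $w_t$ compensates for this.

## 3. GLOBAL CONVERGENCE

We work under the following hypothesis, with a parameter $\eta\in[0,1)$.

**Assumption 1**

(i) $T$ is continuous on $\mathbb R^n$.

(ii) Problem (1) has a solution $k^*$ for which the open set $F=\{y:T(y)^T(y-k^*)<0\}$ satisfies

$$\big|\{s\in[0,1]:k^*+s(y-k^*)\in F\}\big|\le\eta\quad\text{for all }y\in\mathbb R^n. \tag{6}$$

Here $|\cdot|$ is Lebesgue measure. Except in Corollary 1, we suppose that $\|k_0-k^*\|\le R$. Let $\omega$ be the modulus of continuity of $T$ on $B(k_0,2R)$, and put

$$q=\frac1{1000n},\quad r=\frac{q\delta}2,\quad \varepsilon_\delta=128000\,n^2\omega(33n\delta),\quad S=\{k^*,k^*+re_1,\dots,k^*+re_n\}.$$

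**Lemma 1**

(a) If $X\sim N(c,\Sigma)$ with $\Sigma$ positive definite, then

$$\Pr(X\in F)\le\eta\Big(1+\tfrac12\sqrt{2n+(c-k^*)^T\Sigma^{-1}(c-k^*)}\Big).$$

(b) If $Y$ is uniform on a convex body containing $k^*$ and $g\sim N(0,I)$ is independent of $Y$, then $X=Y+\delta g$ satisfies $\Pr(X\in F)\le2n\eta$.

*Proof.* Take $k^*=0$. In both cases $X$ has a smooth density $f$, and $f$ and $\nabla f$ have Gaussian decay. For a unit vector $e$, put $\varphi(s)=s^{n-1}f(se)$ and $m(s)=|\{s'\in[0,s]:s'e\in F\}|$. By (6), $m(s)\le\eta s$. Integration by parts gives

$$\int_0^\infty 1_F(se)\varphi\,ds=-\int_0^\infty m\varphi'\,ds\le\eta\int_0^\infty s(-\varphi')_+\,ds=\eta\int_0^\infty\big(\varphi+s(\varphi')_+\big)ds.$$

Integrating over $e$, we obtain

$$\Pr(X\in F)\le\eta\Big(1+\int\big(y^T\nabla f(y)+(n-1)f(y)\big)_+dy\Big). \tag{7}$$

In case (a), the integral is at most $E(n-\|\xi\|^2-c^T\Sigma^{-1/2}\xi)_+$ with $\xi\sim N(0,I)$. The variable in parentheses has mean zero and variance $2n+c^T\Sigma^{-1}c$. The mean of its positive part is at most half its standard deviation.

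In case (b), $f=f_1*f_2$, where $f_i(sy)\ge f_i(y)$ for $0<s\le1$. Hence

$$f(sy)=s^n\int f_1(s(y-z))f_2(sz)\,dz\ge s^nf(y).$$

Differentiating at $s=1$ gives $y^T\nabla f\le nf$. So the integral in (7) is at most $2n-1$. ∎

We call an execution of Cut *successful* if it records a point with residual at most $\varepsilon_\delta$. We call it *faulty* if at least one of the following holds:

$$y+\delta g\in F,\qquad y-\delta g\in F,\qquad \|g\|>32n,\qquad |T(k)^Tg|<q\|T(k)\|. \tag{8}$$

Given $y$, each of the last two events has probability at most $q$, by Markov's inequality and the bound on the normal density.

**Lemma 2**

If an execution of Cut($y$) is neither faulty nor successful, its output $u$ satisfies $u^T(z-y)\le0$ for all $z\in B(k^*,r)$.

*Proof.* It suffices to show that $u^T(y-k^*)\ge r\|u\|$. In case (a), the left side is at least $\|u\|(\|u\|-R)\ge\delta\|u\|$. In case (b), it is at least $\|u\|^2\ge\delta\|u\|$ by (3).

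In case (c), the points $k$ and $v$ lie in $B(k_0,2R)$, and $\|v-k\|\le33n\delta$. Therefore

$$\|T(v)-T(k)\|\le\frac{q\varepsilon_\delta}{128n}<\frac{q\|T(k)\|}{128n}.$$

Thus $T(v)\ne0$, and $\hat u=T(v)/\|T(v)\|$ is within $q/(64n)$ of $T(k)/\|T(k)\|$. The choice of sign in $v$ gives

$$\hat u^T(y-v)\ge\delta\Big(q-\frac{q}{64n}\,32n\Big)=r.$$

Since $v\notin F$, we also have $\hat u^T(v-k^*)\ge0$. Adding the two inequalities proves the claim. ∎

Step 1 ensures that

$$|b_t|\le\|x_t\|\le\frac1{4\sqrt n},\qquad|\theta_t|\le\frac1{2\sqrt n},\qquad\|w_t\|\le\frac34\sqrt n. \tag{9}$$

**Lemma 3**

In every iteration, $\det M_t\ge e^{\kappa/8}$. In particular, (5) is well defined.

*Proof.* The eigenvalues of $M_t$ are $1+\zeta_i$, where $\zeta_1=\dots=\zeta_{n-1}=-\kappa\theta_t$ and $\zeta_n=\kappa(nb_t+\frac12-\theta_t)$. Hence $\sum\zeta_i=\kappa/4$. By (9), $\sum\zeta_i^2\le\kappa^2(\frac14+\frac9{16}n)\le n\kappa^2$. Since $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le\frac12$, we get $\ln\det M_t\ge\kappa/4-n\kappa^2\ge\kappa/8$. ∎

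For $z\in S$, put $U_t(z)=\|A_t^{-1}(z-c_t)\|^2$, so that $U_0(z)\le1$. Let $\Delta=1/(4\sqrt n)$. Let $H_t$ be the event that none of the iterations $0,\dots,t-1$ is successful. Let $G_t$ be the event that $H_t$ holds and $U_s(z)\le1+\Delta$ for all $s\le t$ and $z\in S$.

**Lemma 4**

If $\eta\le1/(400n^2\lambda)$, then $\Pr(H_N\setminus G_N)\le\beta$.

*Proof.* Fix $z\in S$ and condition on a history in $G_t$. We omit the index $t$, and write $p=A^{-1}(z-c)$, $U=\|p\|^2$ and $d=a^T(p-x)$. Then $U\le5/4$, $\|p\|\le9/8$ and $|d|\le3/2$.

*One step.* By (5), the next value of $p$ is $p+\kappa D$, where $D=dw+a-\theta p$. Direct expansion and (9) give

$$p^TD=d(1+w^Tp)+b(1-U)-\frac U{4n},\qquad \|D\|^2\le\frac98nd^2+2\Big(\frac{25}{16}\Big)^2\le2n|d|+5.$$

Put $W=2d(1+w^Tp)+|d|/20$. Using $\kappa\le1/(40n)$, we find

$$\frac{U_{t+1}-U}{\kappa}\le W+2b(1-U)-\frac U{2n}+\frac1{8n}\le\begin{cases}W-\dfrac1{4n},&1\le U\le1+\Delta,\\[2mm] W+1,&U<1.\end{cases} \tag{10}$$

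Let $Y=n|x^Tp|$. Since $|a^Tp|/2\le9/16$, we always have $W\le5+3Y$. If $Y\le1/4$, then $1+w^Tp\ge3/16$. If, in addition, the iteration is neither faulty nor successful, Lemma 2 gives $d\le0$, and so $W\le0$. Consequently,

$$E\big[e^{W/6}1_{H_{t+1}}\big]\le1+(e-1)\Pr(\text{faulty})+E\big[e^{1+Y/2};\,Y>\tfrac14\big]. \tag{11}$$

*The two error terms.* The event $\|\xi\|^2\le2n$ has probability at least $1/2$. We may therefore estimate both terms with an unconditioned $\xi$, at the cost of a factor 2.

Without the conditioning, $y\pm\delta g$ is normal with mean $c$ and covariance $\Sigma=AA^T/(n\lambda)^2+\delta^2I$. Since $k^*\in S$, we have $(c-k^*)^T\Sigma^{-1}(c-k^*)\le\frac54n^2\lambda^2$. Lemma 1(a) then bounds the probability of each of the first two events in (8) by $\eta n\lambda$. Restoring the conditioning gives

$$\Pr(\text{faulty})\le4\eta n\lambda+2q\le0.012/n.$$

Without the conditioning, $Y$ is the absolute value of a centred normal variable with variance at most $5/(4\lambda^2)$. For $h=\lambda^2/5$, this gives $Ee^{hY}\le2e^{\lambda^2/40}$. On $\{Y>1/4\}$, we have $e^{Y/2}\le e^{1/8+h(Y-1/4)}$. So the last term of (11) is at most $4e^{9/8}e^{-\lambda^2/40}\le0.01/n$.

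The right side of (11) is therefore at most $1+1/(24n)$.

*All steps.* Put $\Phi_t=\exp((U_t(z)-1)/(6\kappa))$. By (10) and (11), on $G_t$,

$$E[\Phi_{t+1}1_{H_{t+1}}\mid\text{history}]\le\max\{\Phi_t,2\}\le\Phi_t+2.$$

Define $X_0=\Phi_0$. Let $X_{t+1}=\Phi_{t+1}1_{H_{t+1}}$ on $G_t$, and $X_{t+1}=X_t$ otherwise. Then $X_t=\Phi_t$ on $G_t$, so $EX_N\le1+2N$.

On $H_N\setminus G_N$, consider the first time that some $U_t(z)$ exceeds $1+\Delta$. For that $z$, we have $X_N\ge e^{\Delta/(6\kappa)}=e^{2s}$, where $s=1/(48\kappa\sqrt n)$. Markov's inequality and a union bound give

$$\Pr(H_N\setminus G_N)\le(n+1)(1+2N)e^{-2s}\le\frac{34n^2\ell}{\kappa}e^{-2s}\le1632\,n^{5/2}\ell\,e^{-s}.$$

This is at most $\beta$, because $s\ge4\ln(n\ell/\beta)$ and $\ell^3>1632$. ∎

**Theorem 1**

Suppose that Assumption 1 holds with $\|k_0-k^*\|\le R$ and

$$\eta\le\frac1{400\,n^2\sqrt{40\ln(1300n)}}. \tag{12}$$

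Algorithm 1 makes at most

$$2N+1=O\big(n^2\ell+n^{3/2}\ell\ln(\ell/\beta)\big)$$

evaluations. With probability at least $1-\beta$, its output $k\in\Lambda$ satisfies $\|T(k)\|\le\varepsilon_\delta$.

*Proof.* By Lemma 4, it suffices to show that $G_N$ is empty. On $G_N$, each column of $A_N^{-1}$ has norm at most $9/(4r)$, since $k^*$ and $k^*+re_j$ both belong to $S$. Hadamard's inequality and Lemma 3 yield

$$\Big(\frac9{4r}\Big)^n\ge\det A_N^{-1}\ge\frac{e^{N\kappa/8}}{(2R)^n}\ge\Big(\frac{e^\ell}{2R}\Big)^n.$$

Thus $e^\ell\le9000nR/\delta$, contrary to (4). ∎

**Remark 1**

Suppose that $\omega(s)\le Ls^\nu$ with $0<\nu\le1$, and let $0<\varepsilon\le LR^\nu$. The choice $33n\delta=(\varepsilon/(128000n^2L))^{1/\nu}$ gives $\varepsilon_\delta\le\varepsilon$ and $\ell=O(\nu^{-1}\ln(2nLR^\nu/\varepsilon))$.

Restarting removes the need to know $R$ or $\omega$.

**Corollary 1**

Suppose that Assumption 1 and (12) hold. In stage $j=1,2,\dots$, run Algorithm 1 for each $R\in\{1,\dots,j\}$, with $33n\delta=e^{-2^j}$ and $\beta=2^{-j}$. Let $\bar k_t\in\Lambda$ be the best point recorded in the first $t$ iterations overall. Then, almost surely,

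$$\lim_{t\to\infty}\|T(\bar k_t)\|=0.$$

If $T$ is also locally $\nu$-Hölder, then almost surely $\|T(\bar k_t)\|\le\exp(-c\nu t/(n^2\ln^2t))$ for all large $t$, where $c>0$ is an absolute constant.

*Proof.* Fix a positive integer $R\ge\|k_0-k^*\|$. By Theorem 1 and the Borel–Cantelli lemma, almost surely every sufficiently late stage $j$ records a residual of at most $128000n^2\omega(e^{-2^j})$. This bound tends to zero. In the Hölder case it is eventually at most $\exp(-\nu2^{j-1})$.

If $t$ lies in stage $j+1$ and $j$ is large, (4) gives $2^j\le t\le Cn^2j^22^j$ with an absolute constant $C$. Hence $2^j\ge c't/(n^2\ln^2t)$, which gives the rate. ∎

The logarithm in (12) can be removed if we give up polynomial dependence on $n$.

**Theorem 2**

Suppose that Assumption 1 holds with $\|k_0-k^*\|\le R$ and $\eta\le1/(8n(n+1))$. There is a randomized method that makes $O_n(\ell\ln(\ell/\beta))$ evaluations and, with probability at least $1-\beta$, outputs $k\in\Lambda$ with $\|T(k)\|\le\varepsilon_\delta$.

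*Proof.* The method maintains an ellipsoid $\mathcal E$, initially $B(k_0,2R)$, for $J=\lceil3n\ell\rceil$ stages, and outputs the best recorded point. In each stage it draws independent uniform points $y_1,\dots,y_m$ from $\mathcal E$ and computes $u_i=\mathrm{Cut}(y_i)$.

Put $\vartheta=1/(2\,n!\,(2\sqrt n)^n)$. Call an open simplex $\Sigma\subset\mathcal E$ *large* if $\operatorname{vol}\Sigma\ge\vartheta\operatorname{vol}\mathcal E$. Let $Z$ consist of those $z\in\mathcal E$ such that every large $\Sigma$ with vertex $z$ satisfies

$$\#\{i:y_i\in\Sigma,\ u_i^T(z-y_i)>0\}<\frac{\#\{i:y_i\in\Sigma\}}{n+1}. \tag{13}$$

*The volume halves.* If $y_i\in\Sigma$, some vertex $z$ of $\Sigma$ has $u_i^T(z-y_i)>0$. Summing (13) over the vertices shows that no large simplex has all its vertices in $Z$.

Suppose that $Z$ affinely spans $\mathbb R^n$. Take a simplex of maximal volume with vertices $z_0,\dots,z_n$ in the closure of $Z$. Its volume is at most $\vartheta\operatorname{vol}\mathcal E$, and maximality gives $Z\subset z_0+\sum_j[-1,1](z_j-z_0)$. Hence $Z$ lies in an ellipsoid of volume at most $n!(2\sqrt n)^n\vartheta\operatorname{vol}\mathcal E=\frac12\operatorname{vol}\mathcal E$. Such an ellipsoid also exists if $Z$ lies in a hyperplane.

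The method replaces $\mathcal E$ by this ellipsoid. Since $Z$ is semialgebraic in the data, the choice can be made measurably and without further evaluations.

*The set $S$ is retained.* Suppose that $S\subset\mathcal E$. Let $z\in S$, and let $\Sigma$ be large with vertex $z$. Given $y_i\in\Sigma$, the point $y_i-z+k^*$ is uniform on a simplex with vertex $k^*$. The laws of $z-k^*+\delta g$ and $\delta g$ differ by at most $r/\delta=q/2$ in total variation. Lemma 1(b) therefore gives

$$\Pr(\text{faulty}\mid y_i\in\Sigma)\le4n\eta+3q\le\frac{0.51}{n+1}.$$

As $\Sigma$ varies, the events $\{y\in\Sigma\}$ and $\{y\in\Sigma,\text{ faulty}\}$ form a class whose VC dimension is bounded in terms of $n$. By the uniform law of large numbers of Vapnik and Chervonenkis (1971), a sample size $m=O_n(\ln(J/\beta))$ has the following property. With probability at least $1-\beta/J$, all their empirical frequencies are within $\vartheta/(10(n+1))$ of their probabilities.

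In that case, the proportion of faulty samples among those in $\Sigma$ is at most $0.61/(0.95(n+1))$. If no execution is successful, Lemma 2 now implies (13), so $S\subset Z$.

Thus, with probability at least $1-\beta$, either some execution is successful or the last ellipsoid contains $S$. The latter would give $(r/n)^n\le r^n/n!\le2^{-J}(4R)^n$. This is impossible, because $4Rn/r=8000n^2R/\delta<e^{2\ell}<2^{3\ell}$. ∎

## 4. WORST-CASE TEST PROBLEMS

In place of numerical experiments, we give three constructions that delimit these results. Throughout, $\Lambda=\mathbb R^n$.

**Problem 1** A reflecting shell

Let $n=2$, $\eta\in(0,1)$ and $w=\eta/2$. Let $\phi$ vanish outside $[2,2+3w]$, equal $\pi$ on $[2+w,2+2w]$, and interpolate linearly between these values. For $a>0$, put

$$T(k)=a\,\mathrm{Rot}(\phi(\|k\|))\frac{k}{\max\{1,\|k\|\}},$$

where $\mathrm{Rot}$ denotes rotation. This mapping is Lipschitz, has the unique zero $k^*=0$, and satisfies (6). It violates (2). The weak Minty inequality would require $\rho\ge2/a\ge2/L$.

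Muangchoo's algorithm uses constants $\mu>0$ and $x\in(0,2)$. Its line search, with the sign used in that paper's proofs, and its update give

$$T(v_t)^T(k_t-v_t)\ge\mu\|k_t-v_t\|^2,\qquad k_{t+1}=k_t-x\frac{T(v_t)^T(k_t-v_t)}{\|T(v_t)\|^2}T(v_t).$$

Take $a=\mu w/8$. Then $\|k_t-v_t\|\le w/8$ and $\|k_{t+1}-k_t\|\le w/4$. If $2+5w/4\le\|k_t\|\le2+3w/2$, then $T(v_t)$ is a negative multiple of $v_t$, and so $\|k_{t+1}\|\ge\|k_t\|$. Starting from $\|k_0\|\ge3$, we therefore have $\|k_t\|\ge2+5w/4$ and $\|T(k_t)\|=a$ for all $t$, whatever the search directions.

For the remaining problems, let $\mathcal P(\eta,L,R)$ be the class of $L$-Lipschitz mappings that satisfy Assumption 1 with $\|k^*\|\le R$. A method with *budget* $N$ learns about $T$ only through at most $N$ adaptively chosen values.

**Problem 2** Failures placed at the evaluation points

**Theorem 3**

Let $n\ge1$ and $\eta\in(0,1)$. If a deterministic method with budget $N$ outputs a point of residual at most $\varepsilon$ for every $T\in\mathcal P(\eta,L,R)$, then $N+1>\eta LR/(96\varepsilon)$.

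*Proof.* Put $m=N+1$ and $\varrho=6\varepsilon/L$, and suppose that $m\le\eta R/(16\varrho)$. Answer every query with $2\varepsilon e_1$. Let $y_1,\dots,y_m$ list the queries and the output, with repetitions if necessary.

There is an $a\in[-R,R]$ such that

$$\#\{i:|e_1^Ty_i-a|\le s\}\le4ms/R\quad\text{for all }s>0. \tag{14}$$

Indeed, by the Vitali covering lemma, the values $a$ that violate (14) have measure at most $3R/2$. Put $k^*=ae_1$. By (14), $\|y_i-k^*\|\ge R/(4m)\ge4\varrho$. With $\psi(k)=(1-\min_i\|k-y_i\|/\varrho)_+$, define

$$T(k)=2\varepsilon\Big[(1-\psi(k))\frac{k-k^*}{\max\{\varrho,\|k-k^*\|\}}+\psi(k)e_1\Big].$$

This mapping is $L$-Lipschitz, vanishes at $k^*$, and has $F\subset\bigcup_iB(y_i,\varrho)$.

A segment of length $s$ from $k^*$ that meets one of these balls has $s\ge\varrho$. By (14), it meets at most $8ms/R$ of them. The fraction of the segment in $F$ is therefore at most $16m\varrho/R\le\eta$. So $T\in\mathcal P(\eta,L,R)$. It agrees with all the answers, and the output has residual $2\varepsilon$, a contradiction. ∎

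**Problem 3** A solution hidden near the moment curve

Let $n\ge8$ and $h=\lfloor n/2\rfloor$. Put $\gamma(\tau)=(\tau,\tau^2,\dots,\tau^n)$ and $K=\operatorname{conv}\gamma([0,1])$. For a polynomial $p(s)=\sum_{i=0}^np_is^i$, write

$$\langle p,y\rangle=p_0+\sum_{i=1}^np_iy_i,\qquad\|p\|_1=\sum_{i=0}^n|p_i|.$$

Thus $\langle p,\gamma(\tau)\rangle=p(\tau)$.

**Lemma 5**

For each $x\in\mathbb R^n$, there is a random unit vector $u(x)$ such that $d_x(\tau)=u(x)^T(\gamma(\tau)-x)$ has the following properties for every $\tau\in[0,1]$.

(a) $\Pr(d_x(\tau)>0)\le2/h$.

(b) If $\theta>0$ and $\Pr(d_x(\tau)\ge\theta)>0$, then $x\in K$, and there is a nonnegative polynomial $Q$ of degree at most $n$ with

$$Q(\tau)=1,\qquad\langle Q,x\rangle\le4/h,\qquad\|Q\|_1\le2^n/\theta^2.$$

*Proof.* If $x\notin\operatorname{int}K$, separation gives a fixed $u(x)$ with $d_x\le0$ on $[0,1]$.

Let $x\in\operatorname{int}K$. Then $x$ is a proper convex combination of $\int_0^1\gamma$ and a point of $K$. It is therefore the moment vector of a probability measure on $[0,1]$ with infinite support. Gauss quadrature (Szegő, 1975, Section 3.4) provides nodes $0<\tau_0<\dots<\tau_h<1$ and positive weights $w_i$ that integrate all polynomials of degree at most $2h+1$ exactly. In particular, $\sum w_i=1$, and $\langle p,x\rangle=\sum w_ip(\tau_i)$ whenever $\deg p\le n$.

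At least $h/2$ indices $j\in\{1,\dots,h\}$ satisfy $w_{j-1}+w_j\le4/h$. Choose one of them uniformly, and put

$$V(s)=\prod_{i\ne j-1,j}(s-\tau_i),\qquad p(s)=(s-\tau_{j-1})(\tau_j-s)V(s)^2.$$

The vector $(p_1,\dots,p_n)$ has norm at least 1. Let $u(x)$ be its normalization. Since $\langle p,x\rangle=0$, the polynomial $d_x$ equals $p$ divided by this norm. It is positive only on $(\tau_{j-1},\tau_j)$. These intervals are disjoint, which proves (a).

For (b), fix an admissible $j$ with $p(\tau)\ge\theta$, and write $\tau=\alpha\tau_{j-1}+(1-\alpha)\tau_j$. Let $l_i$ be the Lagrange basis polynomials of the nodes. The weighted arithmetic–geometric mean inequality and the concavity of $\ln|V|$ on $[\tau_{j-1},\tau_j]$ give

$$l_{j-1}(\tau)+l_j(\tau)=\alpha\frac{V(\tau)}{V(\tau_{j-1})}+(1-\alpha)\frac{V(\tau)}{V(\tau_j)}\ge1,$$

and both terms are positive. This inequality is due to Erdős and Turán (1940).

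Put $f=(l_{j-1}+l_j)/(l_{j-1}(\tau)+l_j(\tau))$ and $Q=f^2$. Then $Q(\tau)=1$ and $\langle Q,x\rangle\le w_{j-1}+w_j\le4/h$. Finally, $f$ is a convex combination of the two polynomials

$$\frac{l_i(s)}{l_i(\tau)}=\prod_{m\ne i}\frac{s-\tau_m}{\tau-\tau_m},\qquad i\in\{j-1,j\}.$$

Each has $\|\cdot\|_1\le2^h/p(\tau)\le2^h/\theta$. Hence $\|Q\|_1\le2^n/\theta^2$. ∎

**Theorem 4**

Let $n\ge8$ and $9/\lfloor n/2\rfloor^2\le\eta<1$. There are constants $c_n,C_n>0$ with the following property. Suppose that $LR/\varepsilon\ge C_n$, and that a randomized method with budget $N$ outputs a point of residual at most $\varepsilon$ with probability at least $1/2$ for every $T\in\mathcal P(\eta,L,R)$. Then

$$N\ge c_n(LR/\varepsilon)^{1/(3n)}.$$

*Proof.* Let $1/\rho$ be an integer that is sufficiently large in terms of $n$. Put $\theta=\rho^{1/3}$ and $\sigma=1/(10nh^2)$.

Partition $\mathbb R^n$ into half-open cubes of side $\rho$ centred on $\rho\mathbb Z^n$, and let $[y]$ be the centre of the cube containing $y$. The *core* is the set of $y$ with $\|y-[y]\|_\infty\le(\frac12-\sigma)\rho$. Choose the vectors $u(x)$ of Lemma 5 independently for $x\in\rho\mathbb Z^n$. For each *candidate* $\tau\in\{\rho,2\rho,\dots,1\}$, put

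$$z_\tau=[\gamma(\tau)],\qquad D_\tau=\{y:d_{[y]}(\tau)\ge\theta\}.$$

*Step 1: choosing the vectors.* We claim that there is a realization in which, for every candidate $\tau$, every segment from $z_\tau$ has at most a fraction $8.6/h^2$ of its length in the intersection of $D_\tau$ with the core.

If $y\in D_\tau$, then $[y]\in K$ and $\|[y]-\gamma(\tau)\|\ge\theta$. Thus $D_\tau$ lies in the shell $\theta/2\le\|y-z_\tau\|\le2\sqrt n$, and it suffices to consider segments ending in this shell.

Take a $(\sigma\rho/2)$-net of the shell with $O_n(\rho^{-n})$ points. Moving the endpoint to a nearby net point leaves every core point of the segment in its cube. So it suffices to bound the fraction in $D_\tau$ of the segments $y(s)=z_\tau+s(y'-z_\tau)$, $0\le s\le1$, with $y'$ in the net.

Fix such a segment. Let $I$ be the set of $s$ for which $\Pr(y(s)\in D_\tau)>0$. For $s<s'$ in $I$, put $x=[y(s)]$, $x'=[y(s')]\in K$ and $\alpha=1-s/s'$. The point $\tilde x=\alpha\gamma(\tau)+(1-\alpha)x'$ is within $\sqrt n\rho$ of $x$. The polynomial $Q$ of Lemma 5(b) for $x$ satisfies $\langle Q,x'\rangle\ge0$, so

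$$s'-s\le\alpha\le\langle Q,\tilde x\rangle\le\frac4h+2^n\sqrt n\,\rho^{1/3}.$$

This bounds $|I|$. By Lemma 5(a), the expected fraction of the segment in $D_\tau$ is at most $2|I|/h\le8.3/h^2$.

This fraction is a sum of independent variables, one for each cube. Their ranges have lengths at most $2\sqrt n\rho^{2/3}$, and these lengths sum to at most 1. By Hoeffding's (1963) inequality, the fraction exceeds $8.6/h^2$ with probability at most $\exp(-0.09h^{-4}n^{-1/2}\rho^{-2/3})$. A union bound over the $O_n(\rho^{-n-1})$ segments proves the claim. Fix such a realization.

*Step 2: the mappings.* Put

$$\phi(y)=\min\Big\{1,\frac{\rho/2-\|y-[y]\|_\infty}{\sigma\rho}\Big\}.$$

This function is 1 on the core and 0 on the faces of the cubes. For each lattice point $x$, choose a $\pi$-Lipschitz path $\Gamma_x$ on the unit sphere with $\Gamma_x(0)=e_1$ and $\Gamma_x(1)=u(x)$. Define

$$G(y)=\Gamma_{[y]}(\phi(y)),\qquad G_\tau(y)=\begin{cases}(1-\phi(y))e_1,&|d_{[y]}(\tau)|<\theta,\\ G(y),&\text{otherwise.}\end{cases}$$

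These mappings equal $e_1$ on all faces, so they are Lipschitz with constant $\pi/(\sigma\rho)$. Also, $\|G\|\equiv1$. Since $|d_{z_\tau}(\tau)|\le\sqrt n\rho<\theta$, we have $G_\tau(z_\tau)=0$.

At a core point $y\notin D_\tau$, either $G_\tau(y)=0$ or $d_{[y]}(\tau)\le-\theta$. In the second case, $G_\tau(y)^T(y-z_\tau)\ge\theta-\sqrt n\rho>0$. So the Minty inequality fails only in $D_\tau$ or outside the core.

The points within $\sigma$ of $\mathbb Z+\frac12$ occupy at most a fraction $4\sigma$ of any interval $[0,a]$. Applying this to each coordinate shows that a segment from the lattice point $z_\tau$ has at most a fraction $4n\sigma=0.4/h^2$ outside the core. Together with Step 1, this shows that $G_\tau$ satisfies (6) at $z_\tau$ with parameter $9/h^2\le\eta$.

*Step 3: few candidates are detected by one query.* For each lattice point $x$, the polynomial $d_x$ has a coefficient of modulus at least $n^{-1/2}$. Suppose that more than $nm$ candidates satisfy $|d_x(\tau)|<\theta$, where $m\ge1$ is an integer. Then $n+1$ of them are pairwise at least $m\rho$ apart, and Lagrange interpolation gives

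$$n^{-1/2}\le(n+1)2^n\theta(m\rho)^{-n}.$$

Hence the proportion of such candidates is $O_n(\theta^{1/n})=O_n(\rho^{1/(3n)})$.

Fix the random choices of a method with budget $N$ and run it on $G$. Independently choose a uniform candidate $\tau$. Except with probability $O_n((N+1)\rho^{1/(3n)})$, the mappings $G_\tau$ and $G$ agree at all the queries and at the output. In that case the run on $G_\tau$ is identical, and its output has residual 1. To obtain residual at most $1/2$ with probability at least $1/2$ for every $\tau$, the method therefore needs $N=\Omega_n(\rho^{-1/(3n)})$.

Finally, take $1/\rho=\lfloor\sigma LR/(4\pi\sqrt n\,\varepsilon)\rfloor$ and $T_\tau(k)=2\varepsilon G_\tau(2\sqrt n\,k/R)$. These mappings belong to $\mathcal P(\eta,L,R)$, and the bound follows. ∎

## 5. CONCLUSION

Convex constrained Lipschitz equations can be solved with polylogarithmically many evaluations in $1/\varepsilon$ even when the Minty inequality fails on a sufficiently small fraction of every segment from the solution. Randomization is necessary for this, and the critical fraction has order $n^{-2}$. Algorithm 1 comes within a factor $O(\sqrt{\ln 2n})$ of that fraction with polynomial dependence on the dimension. We do not know whether this factor can be removed while keeping the dependence polynomial.
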